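# Poset Sequential Monte Carlo Can Miss Almost Every Clade of a Coalescent Tree

Claude

*Autonomous unpublished manuscript*

*Abstract.*—PosetSMC approximates a posterior over phylogenies by merging trees from the leaves upward, and it is consistent as the number of particles grows. We show that, with the natural forest extension and increasing merge heights, this guarantee cannot be improved to a polynomial particle bound, even for data drawn from the model. Let $m\ge n^{20}$ sites evolve by Brownian motion on a coalescent tree with $n$ taxa, and run the locally optimal proposal with at most $\exp(m/n^3)$ particles. With probability tending to one as $n$ grows, every particle contains at most $n^{0.999}$ true clades. The same holds under the Kimura two-parameter model for clades dated no older than $\sqrt{\log n}$, a bound that eventually far exceeds the age of the true root. For the two standard proposals that draw heights from the prior, we prove that exponentially many particles are needed to approach the true tree when $n$ is large, and we obtain the loss of almost all clades in two narrower regimes. [Bayesian inference; coalescent; lower bounds; sequential Monte Carlo.]

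A posterior distribution over trees is useful only if it can be approximated at a reasonable cost. Bouchard-Côté et al. (2012), building on Teh et al. (2008), introduced PosetSMC for this purpose and proved that it converges as the number of particles tends to infinity. Their construction scores a forest by the product of the likelihoods of its trees. This *natural forest extension* has been retained by later samplers (Wang et al. 2015; Moretti et al. 2021). Its authors noted that other extensions can be less greedy, but left the cost of the greediness unquantified.

General lower bounds do not settle that cost. Importance weights collapse in high dimension (Bengtsson et al. 2008; Chatterjee and Diaconis 2018), but a collapsed population may still hold an excellent tree. Golowich et al. (2026) give a nearly logarithmic lower bound in the horizon for myopic particle filters, on constructed instances. In phylogenetics, Mossel and Vigoda (2005) prove that Markov chains can be exponentially slow in the number of sites, using data from a mixture of two trees. The positive results of Dinh et al. (2018) concern samplers that add one taxon at a time. We know of no published particle lower bound for forest-based samplers.

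In this paper, we prove such a bound in the simulation design used to evaluate PosetSMC: a coalescent tree, a correct likelihood, and known parameters. Averaged over this design, an exact posterior draw is itself a coalescent tree, so it has about $n/3$ cherries (pairs of sibling leaves). We show that, on long alignments and with the locally optimal proposal, PosetSMC builds only $o(n)$ cherries unless it has exponentially many particles. It therefore misses almost every true clade. For nucleotides, these counts exclude nodes placed far above the true root.

Two effects combine to produce the failure. First, a few rare clades lift the height of the forest far beyond the age of most true nodes. Second, at that excessive height, a tree that has just absorbed a leaf is almost as well placed to absorb a close relative of that leaf, so it keeps growing and few new cherries form.

The Background and Notation section fixes the models and the algorithm. We then state the lower bounds, construct the rare clades in the Examples section, and describe the limits of the results in the Discussion section. Two appendices complete the proofs.

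## Background and Notation

All trees are rooted, binary and ultrametric, with leaves at height zero. The *divergence* of two leaves is the height of their most recent common ancestor in the true tree $T$. Clades have at least two leaves. We write $L=\log n$, and we use $\kappa$ and $C$ for positive constants that depend only on the model. Asymptotic statements, including "with high probability," refer to $n\to\infty$.

**Assumption 1** The tree $T$ is drawn from the coalescent on $n$ leaves (Kingman 1982), with a fixed rate $\lambda$ per pair. The data are $m$ independent sites evolving on $T$ under one of two models:

- Brownian motion with unit variance, analyzed with a flat prior on the root state. We then set $H=\infty$.
- The stationary Kimura two-parameter model (K2P), with fixed positive rates and total substitution rate one. We then set $H=\sqrt L$.

A *move* $(A,B,y)$ joins two trees of a forest at height $y$. It is *available* if $y$ is at least the height of the forest. A *history* is a sequence of available moves starting from $n$ singletons. A *cherry move* joins two singletons.

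**Assumption 2** PosetSMC uses the generating prior and likelihood, increasing heights, and the natural forest extension, as in Appendix 2 of Bouchard-Côté et al. (2012). Each iteration resamples $K$ forests multinomially and extends each by one move. The output $\hat T$ is drawn from the final weighted particles.

A move multiplies the likelihood of a forest by a constant times $e^{-m\hat c}$, and we call $\hat c$ its *empirical cost*. Its *cost* $c$ is obtained by replacing the average over sites with the expectation $\mathbb E$ over one site generated on $T$. We write $Y_z$ for the value of that site at leaf $z$.

For Brownian motion, peeling sends from $A$ to height $y$ a Gaussian message with mean $M_A$, a convex combination of leaf values, and variance $v_A(y)\le y$. Variances start at zero and grow at unit rate along edges. At a node, precisions add and means are averaged in proportion to the precisions. We have

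$$2c(A,B,y)=\log V+\frac DV,\qquad V=v_A(y)+v_B(y),\quad D=\mathbb E(M_A-M_B)^2. \tag{1}$$

For K2P, let $p_A$ be the conditional law of the nucleotide at height $y$ above $A$, given the leaves of $A$. Then

$$c(A,B,y)=-\mathbb E\log\langle p_A,p_B\rangle. \tag{2}$$

The transition matrix $P_y$ is symmetric with constant diagonal, and its eigenvalues are at least $e^{-2y}$. For $a\ne b$,

$$P_y(a,a)\ge\max(e^{-y},\tfrac14),\quad \kappa\min(y,1)\le P_y(a,b)\le y,\quad P_y(a,a)-P_y(a,b)\ge e^{-2y}.$$

We consider the three proposals of Teh et al. (2008). In a forest of $j$ trees, *PriorPrior* draws a uniform pair and an exponential height increment of rate $\lambda\binom j2$, and its weight is proportional to $e^{-m\hat c}$. *PriorPost* draws the same increment and then a pair with probability proportional to $e^{-m\hat c}$; its weight is the sum of these terms. *PostPost*, the locally optimal proposal, draws from the PriorPrior law tilted by $e^{-m\hat c}$.

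## Lower Bounds for Poset SMC

### Main Results

Call a tree *degenerate* if, among its clades of height at most $H$, at most $n^{0.999}$ are cherries and at most $n^{0.999}$ are clades of $T$. Assumptions 1 and 2 are in force throughout.

**Proposition 3** Suppose that $m\ge n^{20}$ and $K\le\exp(m/n^3)$. Under PostPost, with high probability, every final particle is degenerate.

For the other proposals, we also use the L1 metric $d_{\mathrm{L1}}$, which sums the absolute differences in branch length over all splits.

**Proposition 4** Under PriorPrior or PriorPost, each of the following holds with high probability.

(a) If $m\ge n^{20}$ and $K\le\exp(m/n^3)$, then $d_{\mathrm{L1}}(\hat T,T)\ge\exp(-n^4)$.

(b) If $K\ge\exp(2n^3)$ and $m$ is sufficiently large in terms of $n$ and $K$, then $\hat T$ is degenerate.

(c) If $m\ge n^{20}$ and $K$ is redrawn independently at each iteration, uniformly from the powers of two up to $\exp(m/n^3)$, then $\hat T$ is degenerate.

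The bound in (a) is small, but it does not depend on $m$. The exact posterior concentrates on $T$ as $m\to\infty$ with $n$ fixed. For large fixed $n$, none of the three proposals can follow it with $\log K=o(m)$.

The estimate $\hat Z$ of the marginal likelihood $Z$ is affected as well.

**Corollary 5** In the settings of Propositions 3, 4(b) and 4(c), $\hat Z/Z\to0$ in probability.

*Proof.* Let $G$ be the set of trees with at most $n^{0.999}$ cherries of height at most $H$. Unnormalized particle measures are unbiased (Del Moral 2004). Thus, given the data, $(\hat Z/Z)1[\hat T\in G]$ has expectation equal to the posterior probability of $G$. Averaging over the data gives the prior probability of $G$. This tends to zero, because the height of a coalescent tree has bounded mean and its cherry count has mean $n/3$ and variance $2n/45$ (McKenzie and Steel 2000). Since $\hat T\in G$ with high probability, Markov's inequality completes the proof. □

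### Reduction to Greedy Histories

A move is *$\eta$-greedy* if its cost is within $\eta$ of the infimum over available moves. A history is $\eta$-greedy if all its moves are. We fix $\eta=n^{-2}$ and simply say *greedy*.

**Proposition 6** With high probability, $T$ is such that every complete greedy history ends in a degenerate tree.

We prove this in Appendix 1, and we derive Propositions 3 and 4 from it in Appendix 2.

## Examples

### Four Taxa

The source of the error is visible on a small tree. Take Brownian motion, with true cherries $\{1,2\}$ at height $1$ and $\{3,4\}$ at height $1.1$, and the root at height $1.2$. The cheapest first move correctly joins 1 and 2 at height 1. Joining 3 and 4 next has $D=2.2$, whereas joining 3 to $\{1,2\}$ has $D=1.9$. Both moves can attain $V=D$, so the wrong one is cheaper.

Averaging two leaves removes noise, which lets a higher merge cost less than a lower one. The inversions of centroid clustering have the same origin (Milligan 1979). Here the consequences spread, because every later move must be at least as high.

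### Lifting Clades

We now construct clades that force the height upward. Put

$$d_0=n^{-1.01},\quad h_*=n^{-0.99},\quad N=\lceil L^4\rceil,\quad w=\frac{d_0}{3N},\quad d_i=d_0+3iw,\quad \omega=L^{-2}.$$

Thus $d_N=2d_0$. Cover $[d_0/2,h_*]$ by the $O(L^3)$ *cells* $[h,(1+\omega)h]$ with $h=(1+\omega)^jd_0/2\le h_*$ and $j\ge0$. Let $\sigma(d,y)$ be the cost of a cherry move of divergence $d$ at height $y$.

**Lemma 7** Let $y\le 2h_*$.

(a) If $d\le2d_0$ and $d'\ge d+w$, then $\sigma(d',y)>\sigma(d,y)+\eta$.

(b) If $d\ge\max(d_0,2y)$, then $\sigma(d,y)>\sigma(d,d)+\eta$.

*Proof.* For Brownian motion, both claims follow from $2\sigma=\log(2y)+d/y$.

For K2P, fix a nucleotide $a$. Then

$$\sigma(d,y)=-\log P_{2y}(a,a)+\sum_{b\ne a}P_{2d}(a,b)\log\frac{P_{2y}(a,a)}{P_{2y}(a,b)},$$

and each logarithm in the sum is $\log(1/y)+O(1)$. Hence $\partial_d\sigma\ge1$ for $d\le n^{-1/2}$, which gives (a) when $d'\le n^{-1/2}$. For larger $d'$, the mismatch probability $\mu(d')=1-P_{2d'}(a,a)$ is at least $n^{-1/2}$, while $\mu(d)\le4d_0$, and (a) follows again.

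In (b), the difference is the relative entropy of $P_{2d}(a,\cdot)$ with respect to $P_{2y}(a,\cdot)$. Since $\mu(y)\le0.6\mu(d)$, it is at least $(\sqrt{\mu(d)}-\sqrt{\mu(y)})^2\ge\mu(d)/20>\eta$. □

Let $d=d_i$ with $i<N$, and let $h$ be the lower end of a cell, with $d\le3h$. Put $\ell=\log(1/h)$. A *lifting clade of type $(d,h)$* is a clade of $T$ whose root has two subtrees, called *groups*, such that:

- all internal nodes of the groups have heights in $[d+w,d+2w]$;
- the root has height in $[d+g,d+g+w]$;
- the parent of the root is higher than $Lh_*$.

For Brownian motion, each group has four leaves and $g=h/3$. For K2P, each group has two leaves and $g=\frac34(d+h/\ell)$.

A forest of height at most $(1+\omega)h$ *respects* the clade if each of its trees that meets the clade lies within one group and has all its internal nodes in the cell.

**Lemma 8** From a forest that respects a lifting clade, no greedy move does any of the following:

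(a) join a tree inside the clade to a tree outside it;

(b) join trees from different groups at a height in the cell;

(c) create a cherry of divergence greater than $d+3w$ at a height in the cell.

*Proof for Brownian motion.* A move as in (a) has $D\ge(L-1)h_*$, because of the stem of the clade. Thus $2c\ge\log((L-1)h_*)$. Joining two trees inside the clade at height $2h_*$ has $2c\le\log h_*+O(1)$. This proves (a).

At heights in the cell, a tree with $j$ leaves inside a group has variance $(1/j+o(1))h$ and gives each leaf weight $1/j+o(1)$. For two such trees of sizes $j$ and $j'$, put $x=1/j+1/j'$. Up to $o(h)$, we have $V=hx$, with $D=dx$ within a group and $D=dx+2h/3$ across groups. The *score* $2c-\log h-d/h$ therefore equals, up to $o(1)$,

$$\log x\quad\text{within a group},\qquad \log x+\frac2{3x}>0.59\quad\text{across groups}.$$

A move as in (c) scores at least $\log2-o(1)>0.69$. There are three cases.

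1. Some group is partly assembled. It offers a score of at most $\log(3/2)+o(1)<0.41$, which excludes (b) and (c).
2. No group is partly assembled, and some group is untouched. That group offers a score below $0.70$. Moves across groups have $x\in\{2,5/4\}$ and score above $0.75$, which excludes (b). Lemma 7(a) excludes (c).
3. Both groups are complete. Joining them in the cell has $x=1/2$ and scores above $0.63$. Joining them above the cell, with $V=2h/3$, scores at most $1+\log(2/3)+o(1)<0.60$. This excludes (b) and (c). □

*Proof for K2P.* Put $\Lambda=2(h+d\ell)$, so that $2g\ell=3\Lambda/4$, $\omega h=o(g)$ and $\eta=o(g)$. At heights $y$ in the cell, both $\sigma(d,y)$ and the cost of completing a group are $(1+o(1))\Lambda$.

Consider joining a completed group to one leaf of the other group in the cell. Sites where the three leaves agree contribute at least $(1-o(1))h$. With probability $(1+o(1))(d+2g)$ only the single leaf differs, and then $\langle p_A,p_B\rangle=O(h)$. The cost is thus at least $(5/4-o(1))\Lambda$.

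Consider next the *raised move*, which joins the two completed groups at height $(1+\omega)h+g$. The site patterns contribute as follows.

| Pattern | Probability | $-\log\langle p_A,p_B\rangle$ |
|---|---|---|
| constant | at most 1 | $O(g)$ |
| $aabb$, $a\ne b$ | $(2+o(1))g$ | $(1+o(1))\ell$ |
| one leaf differs | $O(d)$ | $O(1)$ |
| any other | $O(h^2)$ | $O(L)$ |

Its cost is therefore $(3/4+o(1))\Lambda$. Compare it with joining the same groups in the cell. On $aabb$, raising changes the inner product from $O(\omega h+h^2)=o(g)$ to at least $\kappa g$. On every pattern, raising multiplies the inner product by at least $e^{-4g}$. So raising saves more than $g$.

If a group is untouched, completing it excludes (b) and (c), by these estimates and Lemma 7(a). Otherwise the raised move excludes them.

For (a), note that the clade always offers a move of cost $O(h_*)$: either the raised move or a cherry move at height $2h_*$. Let $A$ be inside the clade and $B$ outside. Condition on the true nucleotide on the stem at height $Lh_*$, which makes $p_A$ and $p_B$ independent. For each $b$, with probability at least $\kappa Lh_*$, all leaves of the clade carry one nucleotide other than $b$, and then $p_A(b)\le2/3$. Hence $c\ge\mathbb E(1-\langle p_A,p_B\rangle)\ge\kappa Lh_*/3$. □

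## Discussion

We have shown that, under Assumptions 1 and 2, the consistency theorem for PosetSMC admits no particle bound polynomial in $n$ and $m$ for any of the three standard proposals. Making the proposal locally optimal does not help. The proof of Proposition 3 never uses the resampling rule, so stratified or adaptive resampling does not help that proposal either. This makes the choice of extension the natural place to seek an improvement.

The results are asymptotic, and we have not optimized the exponents. They do not contradict the good performance reported on tens of taxa. They also do not cover nonclock samplers, extensions that look ahead by completing the forest, or annealed samplers on full trees (Wang et al. 2020).

Two questions remain within our setting. For K2P, we do not exclude true clades being formed above height $\sqrt{\log n}$, although their dates would be grossly wrong. For PriorPrior and PriorPost with an arbitrary constant $K\le\exp(m/n^3)$, we prove only Proposition 4(a), and not the loss of almost all clades.

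## Appendix 1

### Proof of Proposition 6

Put $\beta=n^{-0.995}$. Two leaves are *twins* if their divergence is at most $\beta$. This relation partitions the leaves into *blocks*.

**Lemma 9** With high probability, $T$ has the following properties.

(a) Its height is at most $\sqrt L/2$, all waiting times between coalescences (including the first) exceed $n^{-4}$, and every leaf has at most $10L$ ancestors.

(b) It has $O(n^{0.99})$ internal nodes of height at most $2d_0$, and $O(n^{0.995})$ blocks.

(c) It has a lifting clade of every type.

*Proof.* The time needed to reach $j$ lineages has mean $(2/\lambda)(1/j-1/n)$ and variance $O(j^{-3})$. The coalescence rate never exceeds $\lambda n^2$. These facts give (b) and the first two claims of (a). They also show that at least $n^{0.98}$ lineages remain at height $Lh_*$, with high probability.

The lineage of a given leaf takes part in the merger among $j$ lineages with probability $2/j$, independently over $j$. It has more than $10L$ ancestors with probability at most $e^{2(e-1)L-10L}\le n^{-6}$. This completes (a).

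For (c), we use the standard comb representation (see, e.g., Lambert and Schertzer 2019). Arrange the leaves in uniform random order, and place the coalescence heights in the $n-1$ gaps in an independent uniform order. At each height, merge the two trees adjacent to its gap. By induction, the order of the current trees is uniform given the earlier mergers, so the result is a coalescent tree.

While $n^{0.98}$ lineages remain, coalescences occur at rate at least $\kappa n^{1.96}$. By Poisson tail bounds, each of the $O(L^7)$ windows of width $w$ in the definition of the types contains at least $n^{0.94}$ heights, with high probability. At least as many heights exceed $Lh_*$.

A lifting clade arises from a string of at most nine consecutive gaps. The two ends must exceed $Lh_*$, the middle must lie in the root window, and the others must lie in the group window. Reveal $\lceil n^{0.9}\rceil$ disjoint strings in turn. Each qualifies with conditional probability at least $(n^{-0.06}/2)^9$. A given type is thus absent with probability at most $\exp(-n^{0.36}/512)$, and a union bound gives (c). □

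From now on, fix such a tree and a greedy history. We first count the low cherries.

**Lemma 10** There are $O(n^{0.99})$ cherry moves of height at most $h_*$.

*Proof.* Suppose that one of them has divergence greater than $2d_0$. For $0\le i\le N$, let $r_i$ be the first cherry move of divergence greater than $d_i$. By Lemma 7(b), its height lies in $(d_i/2,h_*]$. These heights are nondecreasing in $i$, and there are fewer than $N$ cells. So some $r_i$ and $r_{i+1}$ have heights in a common cell $[h,(1+\omega)h]$, with $d_i\le3h$.

Take a lifting clade of type $(d_i,h)$. If any move before $r_i$ touched it, the first such move would be a cherry move inside it, by Lemma 8(a). Its divergence would exceed $d_i$, contrary to the definition of $r_i$. By Lemma 8(a, b), the forest then respects the clade until move $r_{i+1}$ is made. That move contradicts Lemma 8(c).

The low cherries are therefore disjoint pairs that have coalesced in $T$ by height $2d_0$. Their number is at most the number of coalescences by that height, and Lemma 9(b) applies. □

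For Brownian motion, we will use two consequences of greediness:

$$D\le2V\text{ for every move},\qquad\text{and all heights are }O(nL). \tag{3}$$

Indeed, if $D>2V$, raising the move until $V=D$ lowers $2c$ by at least $1-\log2$. For the second claim, let $V_0\le2y$ be the variance of the chosen pair at the current height $y$. Its best variance is $V_1=\max(V_0,D)$. Taking $V=xV_1$ with $x>1$ adds at least $\log x-1+1/x$ to $2c$, so $x\le1+O(1/n)$. As $D\le L$, the new height is at most $(1+O(1/n))y+L$.

We now turn to a cherry move of height $y_0$ with $h_*<y_0\le H$. Define

$$\Gamma=\tfrac12\log\tfrac43\ \text{ (Brownian motion)},\qquad \Gamma=\kappa\min(y_0,1)e^{-4y_0}\ \text{ (K2P)},\qquad \varepsilon=Cn^{-0.0025}\Gamma,$$

with $\kappa$ small and $C$ large. For K2P, $\Gamma\ge n^{-o(1)}y_0$ because $y_0\le\sqrt L$. In both models, $\eta\le\varepsilon$.

Put $\theta=n^{-0.005}$. A move that takes the forest from height $y$ to $y+\delta$ is a *jump* if $\delta>\theta\min(y,y^2)$.

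For a leaf $z$ of a tree $S$, its *prediction cost* is the expected negative log probability, under $S$, of $Y_z$ given the other leaves of $S$. For Brownian motion, we use the density and subtract $\frac12\log2\pi$. When $z$ is attached at the root, this is the cost of the move that attaches it.

**Lemma 11** Let $z$ have prediction cost $\alpha$ in $S$, and let its parent $o$ have height $y\in[y_0,2y_0]$. For Brownian motion, assume $2\alpha\le\log(2y_0)+2$. Let $z'\notin S$ be a twin of $z$.

(a) Attached at $o$, the leaf $z'$ has prediction cost at most $\alpha+\varepsilon$. If $S$ is a cherry of height $y_0$, the bound improves to $\alpha-\Gamma+\varepsilon$.

(b) Suppose that $o$ is a child of the root of $S$, and that this root was created, in a forest of height $y$, by a greedy move that is not a jump. Attached at the root, $z'$ has prediction cost at most $\alpha+2\varepsilon$.

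*Proof for Brownian motion.* Given the leaves other than $z$, let $v$ be the model variance of the state at $o$. Put $V=y+v$, and let $D$ be the true mean squared error in predicting $Y_z$. Then $2\alpha=\log V+D/V$, and so $D/V\le3$.

Conditioning also on $Y_z$ changes the predictive variance to $V'=V-v^2/V=y(V+v)/V$. It multiplies the residual of $Y_z$ by $y/V$, so the new error $D'$ satisfies $D'/V'\le D/V$. For a cherry, $v=y$ and $V'=3V/4$. Replacing $Y_z$ by $Y_{z'}$ as the predicted value changes $\sqrt{D'}$ by at most $\sqrt{2\beta}$. It changes the cost by $O(\sqrt{\beta/h_*})$, which proves (a).

For (b), let the root move have increment $\delta\le\theta y$ and parameters $V_1,D_1$ in (1). The conditional means at $o$ and at the root differ by $\delta/V_1$ times the difference of the two message means. This has mean square $\delta^2D_1/V_1^2\le\delta$, by (3) and $V_1\ge2\delta$. The predictive variances differ by at most $2\delta$. The cost thus changes by $O(\sqrt\theta)$. □

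*Proof for K2P.* Fix a site pattern. Let $E$ denote expectation over the state $\xi$ at $o$, under $S$, given the leaves other than $z$. Put $f=P_y(\xi,Y_z)$. The predictive probability of $Y_z$ is $Ef$. A further leaf attached at $o$ repeats that value with probability $Ef^2/Ef\ge(1+\operatorname{Var}f)Ef$.

If $S$ is a cherry, its leaves agree with probability at least $1/4$. When both equal $a$, any $b\ne a$ gives

$$\operatorname{Var}f\ge P_y(a,a)P_y(a,b)\big(P_y(a,a)-P_y(a,b)\big)^2\ge\kappa\min(y,1)e^{-4y}.$$

Finally, $Y_{z'}\ne Y_z$ has probability at most $2\beta$, and all predictive probabilities are at least $\kappa h_*$. Such sites add $O(\beta L)\le\varepsilon$. This proves (a).

For (b), let $p$ and $q$ be the messages at height $y$ from the two subtrees of the root, with $p$ at $o$. Let $\delta=o(1)$ be the increment, and now put $f(a)=P_y(a,Y_{z'})$. Define

$$R=\sum_{a,b}p(a)P_{2\delta}(a,b)q(b),\qquad R_o=\sum_{a,b}p(a)f(a)P_{2\delta}(a,b)q(b).$$

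The predictive probability of $Y_{z'}$ is $R_o/R$ at $o$. At the root it is $R_1/R$, where

$$R_1\ge e^{-2\delta}\sum_{a,b}p(a)f(a)P_\delta(a,b)q(b).$$

Let $u$ and $u_o$ be the shares of the terms with $a\ne b$ in $R$ and $R_o$. Then $u_o\le u/\min f$. Since $P_\delta\ge\kappa P_{2\delta}$ entrywise, we have $R_1/R_o\ge\max(e^{-3\delta}(1-u_o),\kappa/2)$. Hence $\log(R_o/R_1)\le3\delta+Cu_o$.

Doubling $\delta$ would multiply $R$ by at least $e^{-2\delta}(1+u)$. Greediness gives $\mathbb E\log(1+u)\le2\delta+\eta$, so $\mathbb Eu=O(\delta+\eta)$. Moving from $o$ to the root therefore adds at most

$$O\!\left(\frac{\delta+\eta}{\min(y,1)}\right)=O(\theta y+\eta/h_*)\le\varepsilon.\qquad\square$$

The *run* of a cherry move consists of that move and the longest sequence of immediately following moves that each use the tree just created. Different runs are disjoint. Put $k=n^{0.002}$.

**Lemma 12** The run of a cherry move with $h_*<y_0\le H$ contains at least one of the following:

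(i) a move that uses the last singleton of a block;

(ii) a jump after the first move;

(iii) two moves that each join two nonsingleton trees;

(iv) at least $k$ moves.

*Proof.* Suppose not. Number the moves of the run from zero, and let move $i$ create $S_i$ at height $y_i$ and cost $c_i$. Then $y_i\le(1+\theta)^ky_0\le2y_0$. Let $b_i$ be the infimum of the costs of available moves using $S_i$. We show by induction that

$$b_i\le c_0-\Gamma+4(i+1)\varepsilon. \tag{4}$$

Since $k\varepsilon=o(\Gamma)$, the right side is at most $c_0-\Gamma/2$.

As (i) fails, each leaf attached during the run leaves a singleton twin behind. Lemma 11(a) gives (4) for $i=0$; its Brownian hypothesis holds by (3). For $i\ge1$, greediness gives $c_i\le b_{i-1}+\eta$. If move $i$ attaches a leaf, Lemma 11(a) applies with $\alpha=c_i\le c_0$ and gives (4).

Otherwise, move $i$ attaches a nonsingleton tree $B$. As (iii) fails, move $i-1$ attached a leaf $z$ to some tree $A$, which may itself be a leaf. Deleting $z$ from $S_i$ leaves the tree created by $(A,B,y_i)$. Subtracting the two log likelihoods shows that the prediction cost of $z$ in $S_i$ is

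$$\alpha=c_{i-1}+c_i-c(A,B,y_i).$$

The move $(A,B,y_i)$ was available at step $i-1$, so $\alpha\le c_i+\eta\le c_0$. A twin of $z$ is still a singleton. Lemma 11(b) gives $b_i\le b_{i-1}+2\eta+2\varepsilon$, which proves (4).

A singleton remains when the run ends, so there is a next move. By (4), its cost is at most $c_0-\Gamma/2+\eta<c_0-\eta$. It does not use the tree built by the run, so it was already available when the cherry move was made. This contradicts the greediness of that move. □

We can now finish the proof. Let $M$ be the number of cherry moves of height at most $H$. We bound the number of runs of each kind.

- Kind (i) occurs $O(n^{0.995})$ times, by Lemma 9(b).
- Kind (iv) occurs at most $n/k$ times.
- In a run of kind (ii) that is not of kind (iv), the first jump starts at a height between $h_*$ and $O(nL)$. This follows from (3) for Brownian motion and from $y_0\le H$ for K2P. Each jump increases $\int_{h_*}^y dx/\min(x,x^2)$ by at least $\theta/4$. There are thus $O((1/h_*+L)/\theta)=O(n^{0.995})$ such runs.
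- A cherry move adds one nonsingleton tree to the forest, and joining two nonsingleton trees removes one. Up to the end of the last run under consideration, there are at most $M$ such joins. Kind (iii) therefore occurs at most $M/2$ times.

With Lemma 10, this gives $M\le M/2+O(n^{0.998})$, so $M=O(n^{0.998})$.

Every output clade of height at most $H$ contains one of these $M$ cherries, and each cherry lies in at most $10L$ clades of $T$. The number of true clades of height at most $H$ in the output is therefore at most $10LM\le n^{0.999}$. □

## Appendix 2

### From Particles to Greedy Histories

Let $\hat c_*(s)$ be the infimum of the empirical costs available in a forest $s$.

**Lemma 13** Let $T$ be as in Lemma 9, and let $m\ge n^{20}$. With high probability over the data:

(a) every history that is $\eta/2$-greedy for $\hat c$ is greedy for $c$;

(b) from every forest $s$, a PriorPrior move has $\hat c\le\hat c_*(s)+\eta/8$ with probability at least $e^{-n^3}$.

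*Proof.* (a) For Brownian motion, whiten the $n-1$ leaf contrasts. Their empirical second moment matrix has mean squared Frobenius distance $O(n^2/m)$ from the identity. With high probability, all empirical values $\hat D$ are therefore within a factor $1\pm n^{-3}$ of $D$. The chosen move has $\hat D\le2V$, as in (3), and an optimal move for $c$ has $D\le V$. For both, $|\hat c-c|=O(n^{-3})$, which suffices.

For K2P, we use two classical bounds. First, $j$ polynomials of degree at most $\Delta$ in $v\le j$ variables have at most $(C\Delta j/v)^v$ sign patterns (Warren 1968). Second, suppose that a class of events cuts at most $\Pi$ subsets out of any $2m$ points. For $m\ge2/x^2$, all its empirical frequencies are then within $x$ of their probabilities, except with probability $4\Pi e^{-mx^2/8}$ (Vapnik and Chervonenkis 1971).

Consider the events $\{\langle p_A,p_B\rangle\le t\}$. For each of the $n^{O(n)}$ pairs of topologies, membership of a site pattern is a polynomial inequality of degree $O(n)$ in $t$ and $O(n)$ transition probabilities. Thus $\Pi=m^{O(n)}$, and with high probability all frequencies are accurate to $n^{-8}$.

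In particular, any two leaves differ at a fraction at least $n^{-4}$ of the sites. Since $\hat c_*\le\log4$, the first move has height at least $e^{-O(n^4)}$. So does an optimal first move for $c$, whose height is a divergence. For these two moves, and for all moves available later, every pendant edge is at least this long. It follows that $0\le-\log\langle p_A,p_B\rangle\le O(n^5)$. Integrating tail probabilities gives $|\hat c-c|=O(n^{-3})$.

(b) Some move with increment $O(L)$ has empirical cost within $O(n^{-3})$ of $\hat c_*(s)$. For Brownian motion, the optimal increment is at most $\hat D/2\le L$. For K2P, all increments beyond $CL$ give costs within $n^{-3}$ of $\log4$.

Raise this move by $x$. For K2P, this adds at most $2x$ to $\hat c$. For Brownian motion, it adds at most $x/V\le2n^5x$, because $V\ge\hat D$ at the optimum and the pendant edges of $T$ give $D\ge n^{-5}$. An interval of increments of length $n^{-8}$ therefore qualifies for this pair. Its prior probability is at least $e^{-O(n^2L)}$. □

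*Proof of Proposition 3.* By Lemma 13(b), a PostPost move exceeds $\hat c_*(s)+\eta/2$ with probability at most $e^{n^3-3m\eta/8}$. A union bound over fewer than $nK$ proposals shows that, with high probability, none does. Lemma 13(a) and Proposition 6 complete the proof. □

*Proof of Proposition 4.* In every case we may assume $m\ge n^{20}$ and $K\le K_{\max}=\exp(m/n^3)$. At a given iteration, the *candidates* of a forest are its proposed move under PriorPrior, and all moves at its proposed height under PriorPost. Given all candidates, each forest retained by the next resampling, and likewise $\hat T$, comes from a candidate chosen with probability proportional to $e^{-m\hat c}$. Except with total probability $n^3K_{\max}^2e^{-m\eta/8}=o(1)$, every retained move is thus within $\eta/8$ of the cheapest candidate of its iteration.

Put $J=\lceil e^{2n^3}\rceil$. Before the proposals are drawn, let $\tau$ be the $J$th smallest value of $\hat c_*$ among the $K$ forests. Call a forest *exceptional* if its value is below $\tau-\eta/4$; if $K<J$, call every forest exceptional. There are fewer than $J$ exceptional forests.

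When $K\ge J$, Lemma 13(b) shows that some candidate costs at most $\tau+\eta/8$, except with probability $\exp(-e^{n^3})$. So, with high probability, all retained moves from unexceptional forests are $\eta/2$-greedy for $\hat c$. By Lemma 13(a) and Proposition 6, $\hat T$ is then degenerate unless it has an exceptional ancestor.

(a) Put $\zeta=e^{-n^4}$. Proposed heights have density at most $\lambda n^2$. The probability that an exceptional forest ever proposes a height within $\zeta$ of a node height of $T$ is $O(n^4J\zeta)=o(1)$.

Suppose that $d_{\mathrm{L1}}(\hat T,T)<\zeta$. Then every pair of leaves meets in $\hat T$ within $\zeta$ of its divergence. So $\hat T$ has no exceptional ancestor and is degenerate. But the node heights of $T$ are $n^{-4}$ apart, so $\hat T$ also has the rooted triples of $T$. It then has all the clades of $T$, at heights below $H$, which is a contradiction.

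(b) Fix $n$ and $K$. For almost every $T$ and forest, $y\mapsto c(A,B,y)$ is analytic and nonconstant. For Brownian motion, this is clear from (1). For K2P, the cost tends to $\log4$ as $y\to\infty$. For fixed ranked topologies, it is jointly analytic in all waiting times, and it tends to zero when they are all scaled to zero. It therefore differs from $\log4$ almost everywhere, which proves the claim.

Draw all the exponential increments in advance. Only finitely many forests can then arise. From each of them, candidates that use different increments almost surely have different costs. As $m\to\infty$, the empirical costs converge to these costs. By induction, with probability tending to one, every resampling returns $K\ge J$ copies of a single forest. No forest is then exceptional.

(c) As long as no forest has been exceptional, all retained histories are greedy. Their values $\hat c_*$ lie in a fixed interval of length $O(L)$. For K2P this interval is $[0,\log4]$, and for Brownian motion the claim follows from (3) and $n^{-5}/2\le\hat D\le2L$. Divide the interval into $O(n^2L)$ bins of width $\eta/4$.

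A bin of normalized weight $W$ receives a $\mathrm{Binomial}(K,W)$ number of forests, and $K$ is drawn independently of $W$. Unless $KW\in[1/J,2J]$, this number lies in $[1,J)$ with probability $O(1/J)$. Only $O(n^3)$ powers of two put $KW$ in that range, so this happens with probability $O(n^6/m)$.

A union bound over bins and iterations shows that, with high probability, every occupied bin holds at least $J$ forests. In particular the lowest occupied bin does, and no forest is exceptional. □
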